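\documentclass[review]{elsarticle}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\bv{\mathbf{v}}
\def\bn{\mathbf{n}}
\def\Uad{U_{\text{ad}}}
\def\eps{\varepsilon}
\journal{}
\begin{document}

\begin{frontmatter}
\title{A Two-Fifths Law for Optimal Control of Planar Convection-Cooling with a Positive Heat Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilinear control problem of He, Hu and Mu, in which a steady incompressible flow minimizes the temperature variance plus $\gamma$ times its enstrophy. Consider a bounded planar Lipschitz domain and a bounded heat source $f>0$ with $1/f\in L^4$. We prove that, as $\gamma\to0$, the optimal cost has order $\gamma^{2/5}$ and every optimal velocity has $H^1$ norm of order $\gamma^{-3/10}$, up to powers of $|\log\gamma|$. The main step is a lower bound on the variance, valid for all admissible flows, which improves the exponent given by the classical mixing efficiency argument. Its proof uses the tree of closed streamlines. A branching flow gives the matching upper bound.
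\end{abstract}

\begin{keyword}
convection-cooling, bilinear control, temperature variance, scaling law, closed streamlines
\end{keyword}
\end{frontmatter}

\section{Introduction}

Stirring brings an internally heated fluid closer to a uniform temperature, but it consumes power. A basic design question is how much uniformity a given power can buy. Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary $\Gamma$. The temperature $T$ solves
\begin{equation}\label{state}
-\kappa\Delta T+\bv\cdot\nabla T=f\quad\text{in }\Omega,\qquad T|_\Gamma=0,
\end{equation}
with diffusivity $\kappa>0$ and heat source $f\in L^\infty(\Omega)$. Write $\langle T\rangle$ for the mean of $T$ over $\Omega$. He, Hu and Mu \cite{HHM} proposed to minimize
\[
J(\bv)=\frac12\|T-\langle T\rangle\|_{L^2}^2+\frac\gamma2\|\nabla\bv\|_{L^2}^2
\quad\text{over}\quad
\Uad=\{\bv\in H^1_0(\Omega)^2\colon\nabla\cdot\bv=0\}.\qquad(\mathcal P)
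\]
They proved that an optimal control exists for every $\gamma>0$. They also proved second order sufficient conditions when $\gamma\kappa^4$ is large compared with $\|f\|_{L^2}^2$. In their computations, however, convection is effective only for small $\gamma$, where the rate $d\log J/d\log\gamma$ reaches values between $0.22$ and $0.35$. Their theorems do not give the size of the optimal cost or control in that regime. Wang and Zhou \cite{WZ} have since obtained finite element error estimates for $(\mathcal P)$ under a second order condition.

Other measures of cooling are better understood (cf.~\cite{BF,DT,IV,Ku,SFT,To}). Take $\kappa=1$ and $\|\nabla\bv\|_{L^2}\le P$. For a disc with a regular source of positive mean, Tobasco \cite{To} showed that the least value of $\|\nabla T\|_{L^2}^2$ is $P^{-2/3}$ up to a logarithm. He used branching flows of the kind constructed by Doering and Tobasco \cite{DT}. The lower bound there comes from the thermal boundary layer, which can have a small variance if the interior temperature is uniform. For the variance, the argument of Thiffeault, Doering and Gibbon \cite{TDG} gives $\|T-\langle T\rangle\|_{L^2}\ge c/P$ for large $P$. This yields only $\min J\ge c\gamma^{1/2}$.

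The present work makes the existence theorem of \cite{HHM} quantitative in the plane, with sharp exponents. Assume that
\begin{equation}\label{hyp}
f\in L^\infty(\Omega),\qquad f>0\ \text{a.e.},\qquad 1/f\in L^4(\Omega).
\end{equation}
This covers every bounded, uniformly positive source. Theorem~\ref{lower} replaces the bound $c/P$ by $P^{-2/3}(\log P)^{-p}$, where $p$ is an absolute constant. Theorem~\ref{main} then shows that, for small $\eps=\gamma\kappa^4$, every optimal control satisfies
\[
J(\bv)\approx\kappa^{-2}\eps^{2/5},\qquad
\|T-\langle T\rangle\|_{L^2}\approx\kappa^{-1}\eps^{1/5},\qquad
\|\nabla\bv\|_{L^2}\approx\kappa\,\eps^{-3/10},
\]
up to powers of $|\log\eps|$.

The mechanism is classical: heat can cross a closed streamline only by diffusion (cf.~\cite{FW,RY}). The difficulty is to use it uniformly over $\Uad$. A flow may exchange heat in very cold, very fast regions of small area, which the variance hardly detects. Our main tool, Lemma~\ref{gate}, limits how much such regions can cool a stream that is warm elsewhere.

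Section~\ref{sec:upper} constructs an efficient control. Section~\ref{sec:rings} studies heat exchange across closed streamlines, and Section~\ref{sec:lower} derives the lower bound. Section~\ref{sec:opt} applies both bounds to $(\mathcal P)$, and Section~\ref{sec:con} lists remaining questions.

Throughout, $c$ and $C$ are positive constants depending at most on $\Omega$ and $f$. We write $X\asymp Y$ if $cY\le X\le CY$.

\section{Existence of an Efficient Control}\label{sec:upper}

The substitution $\bv=\kappa\hat\bv$, $T=\hat T/\kappa$ turns $\kappa^2J$ into the cost with diffusivity $1$ and weight $\eps=\gamma\kappa^4$ (cf.~\cite[Lemma 4.1]{HHM}). We therefore take $\kappa=1$ until Section~\ref{sec:opt} and set $L=-\Delta+\bv\cdot\nabla$. By \cite[Lemma 2.2]{HHM}, equation \eqref{state} has a unique weak solution, and
\begin{equation}\label{basic}
\|\nabla T\|_{L^2}^2=\int_\Omega fT,\qquad \|T\|_{L^\infty}\le C\quad\text{uniformly in }\bv.
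\end{equation}

The flow below is a variant of the branching flows in \cite{DT,To}, with the same length scales but with disjoint rolls. A \emph{slab} is a set which, in some orthonormal coordinates, has the form
\[
D=\{y\colon y_1\in I,\ \phi_-(y_1)<y_2<\phi_+(y_1)\},
\]
where $I$ is a bounded interval and $\phi_\pm$ are $\Lambda$-Lipschitz, $\Lambda\ge1$. Let $\partial_\pm D$ be the two graphs. In the next lemma the constants depend on $D$.

\begin{lemma}\label{slab}
For small $\delta>0$ there is a divergence-free $\bv\in C_c^\infty(D)^2$ with $\|\nabla\bv\|_{L^2}^2\le C\delta^{-3}|\log\delta|$ such that every $T\in H^1(\mathbb R^2)$ solving $LT=f$ in $D$ satisfies
\[
\int_DT^2+\int_{\partial_+D}T^2\le C\int_{\partial_-D}T^2+C\delta|\log\delta|\int_D\big(|\nabla T|^2+\delta f^2\big).
\]
\end{lemma}

\begin{proof}
Changing $\delta$ by a factor at most $2$, we may assume that $|I|/\delta$ is a power of two. Put
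\[
z(y)=\min\{y_2-\phi_-(y_1),\,\phi_+(y_1)-y_2\},\qquad \ell_k=2^k\delta,\qquad z_k=100\Lambda4^k\delta,
\]
for the $O(|\log\delta|)$ integers $k\ge0$ with $z_k\le\operatorname{diam}D$. Note that $\ell_k^2\asymp\delta z_k\le C\delta$.

Fix a nonzero $\eta\in C_c^\infty(-\frac1{20},\frac1{20})$. Let $I'$ be a dyadic subinterval of $I$ with length $\ell_k$ and center $\xi$. Choose a smooth $\chi(t)$ that equals $1$ where $z_k\le z(\xi,t)\le9z_k$, is supported where $z_k/2\le z(\xi,t)\le10z_k$, and satisfies $|\chi^{(j)}|\le Cz_k^{-j}$ for $j\le2$. Let $\bv=\nabla^\perp\psi$, where $\psi$ is the sum over $k$ and $I'$ of the rolls
\[
\delta^{-1}\ell_k\,\eta\big((y_1-\xi)/\ell_k\big)\chi(y_2).
\]
Distinct rolls occupy disjoint columns if their indices $k$ differ by at most $2$, and disjoint ranges of $z$ otherwise. The rolls of index $k$ have $|\nabla\bv|\le C/(\delta\ell_k)$ and total area at most $Cz_k$. This proves the enstrophy bound.

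Consider a box $Q=I'\times I''$, where $I''$ is a component of $\{t\colon z_k\le z(\xi,t)\le9z_k\}$. Put $q(y_1)=\eta'((y_1-\xi)/\ell_k)$, so that $\bv=(0,q/\delta)$ on $Q\cap\{q\ne0\}$. Let $\bar T(y_2)$ be the average of $T$ over $I'$ with weight $q^2$, and let $T_Q$ be the mean of $\bar T$ over $I''$. Let $F$ vanish at the ends of $I''$, with $F'=\bar T-T_Q$. Testing the equation with $qF$ gives
\[
\delta^{-1}\ell_k\|F'\|_{L^2}^2\le C\ell_k^{1/2}z_k\|F'\|_{L^2}\big(\|f\|_{L^2(Q)}+\ell_k^{-1}\|\nabla T\|_{L^2(Q)}\big).
\]
Together with the Poincar\'e inequality in $y_1$, this yields
\begin{equation}\label{box}
z_k^{-1}\int_Q|T-T_Q|^2\le C\delta\int_Q\big(|\nabla T|^2+\delta f^2\big).
\end{equation}

Fix a vertical section of $D$, and let $z_*$ be the maximum of $z$ on it. The section is covered by the end intervals $\{z\le2z_0\}$ and by the sections of the boxes with $2z_k\le z_*$. These $O(|\log\delta|)$ intervals form a chain from bottom to top, in which neighbors overlap in a fixed fraction of their lengths. On an end interval, $(\operatorname{osc}T)^2\le C\delta\int|\partial_2T|^2dy_2$. Compare the constants $T_Q$ along the chain, apply the Cauchy--Schwarz inequality, and integrate in $y_1$. Since the boxes have bounded overlap, \eqref{box} gives the result.
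\end{proof}

\begin{thm}\label{upper}
For small $\delta>0$ there is $\bv\in\Uad$ such that, for every $f\in L^\infty(\Omega)$,
\[
\|\nabla\bv\|_{L^2}^2\le C\delta^{-3}|\log\delta|,\qquad \|T\|_{L^2}\le C\delta|\log\delta|\,\|f\|_{L^2}.
\]
\end{thm}

\begin{proof}
Patching the directions of the boundary charts with a partition of unity gives a continuous unit field $\zeta$ on $\Gamma$ with the following property. In a ball of fixed radius about each $x\in\Gamma$, the domain is the epigraph of a $\Lambda$-Lipschitz function in the direction $\zeta(x)$, with a fixed $\Lambda\ge1$.

Divide $\Gamma$ into short arcs. Over each arc, in the coordinates of one endpoint, erect the tent whose sides have slopes $\pm2\Lambda$. Each tent is a slab with bottom on $\Gamma$. If the arcs are short enough, nearby tents have nearly equal directions and lie over disjoint intervals of a common chart. The tents are then disjoint. The rest of $\Omega$ is polygonal. Cut it along lines through its vertices, in a direction parallel to none of its sides. This gives finitely many slabs whose bottoms lie on the tops of the tents.

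Apply Lemma~\ref{slab} first to the tents and then to the other slabs, and add the velocities. By \eqref{basic},
\[
\|T\|_{L^2}^2\le C\delta|\log\delta|\big(\|f\|_{L^2}\|T\|_{L^2}+\delta\|f\|_{L^2}^2\big),
\]
and the claim follows.
\end{proof}

\section{Heat Exchange across Closed Streamlines}\label{sec:rings}

In this section and the next, $f$ satisfies \eqref{hyp}, $\bv\in\Uad$, and $\|\nabla\bv\|_{L^2}\le P$. The number $P$ is large in terms of $\Omega$ and $f$. Put $\lambda=\log P$. We write $X\lessapprox Y$ if $X\le\lambda^pY$ with an absolute exponent $p$.

\subsection{Smoothing and Basic Estimates}

Extend $\bv$ by zero and write $\bv=\nabla^\perp\psi$ on $\mathbb R^2$. The set $\mathbb R^2\setminus\Omega$ has finitely many components, and $\psi$ is constant on each. Mollify $\psi$ at scale $P^{-3}$. This changes $\psi$ by $O(P^{-1/2})$ in $L^\infty$ and $\bv$ by $O(P^{-2})$ in $L^2$. By \eqref{basic} and the energy estimate for the difference, it changes $T$ by $O(P^{-2})$ in $H^1$.

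From now on $\psi$, $\bv$ and $T$ denote the new functions. Thus $\bv$ is smooth, it is supported in a fixed bounded set, and
\[
\|\nabla\bv\|_{L^2(\mathbb R^2)}\le P,\qquad |\bv|+|\nabla\bv|\le CP^4.
\]
The facts \eqref{basic} remain true, since their proofs need only $\nabla\cdot\bv=0$ and $T\in H_0^1$. Moreover $T\ge0$, and $T\in W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$. By Sard's theorem we can add a constant to $\psi$ so that every integer is a regular value and $\psi$ takes no integer value outside $\Omega$. Set
\[
u=\langle T\rangle-T,\qquad V=\max\{\|u\|_{L^2},P^{-5/6}\},\qquad s_0=V^{1/2}P.
\]
Then $Lu=-f\le0$, and $u$ is large where the fluid is cold. We want to bound $V$ from below, so we assume $V\le P^{-1/2}$.

\begin{lemma}
For all $b>0$,
\begin{equation}\label{levels}
\int_{\{|u|<b\}}|\nabla u|^2\le Cb,\qquad |\{|u|\ge b\}|\le V^2/b^2.
\end{equation}
Moreover,
\begin{equation}\label{grad}
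\big\||u|+|\nabla u|/s_0\big\|_{L^2}\le CV.
\end{equation}
\end{lemma}

\begin{proof}
The first estimate follows by testing with $\int_0^T1_{\{|t-\langle T\rangle|<b\}}\,dt$. The second is Chebyshev's inequality.

Let $e=\|\nabla T\|_{L^2}^2$, so that $e\le C\langle T\rangle\le C$. For small $t$, the strip $\{x\in\Omega\colon\operatorname{dist}(x,\Gamma)<t\}$ has area at least $ct$, and the integral of $T^2$ over it is at most $Ct^2e$. Hence $te^2\le CV^2+Ct^2e$. Taking $t$ to be a small multiple of $e$ gives $e\le CV^{2/3}$. This implies \eqref{grad}, because $V^{7/6}P\ge1$.
\end{proof}

The central quantity is the finite number
\begin{equation}\label{M}
M=\max\Big\{s_0,\ \sup_{a\ge V}a^{-1/2}\int_{\{|u|<a\}}|\nabla u||\bv|\Big\}.
\end{equation}
Note that $MV^{1/2}\ge VP\ge1$. Section~\ref{sec:lower} will show that $M\lessapprox s_0$ and $1\lessapprox MV$.

\subsection{Rings and Channels}

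The set $\psi^{-1}(\mathbb Z)$ is a finite union of disjoint smooth Jordan curves in $\Omega$. Discard those that enclose area less than $P^{-10}$. Inside a discarded curve, $\psi$ stays within $C/P$ of its level. We call the remaining ones \emph{curves}. They form a forest under inclusion, and the levels of a parent and a child differ by at most $1$.

We use the heavy path decomposition of Sleator and Tarjan \cite{ST}. A child is \emph{heavy} if it encloses more than half of its parent's area and the annulus between the two lies in $\Omega$. A \emph{chain} is a maximal sequence of curves, each the heavy child of the previous one. The chains partition the curves. Along a descending sequence, the area can halve only $C\lambda$ times, and each hole of $\Omega$ can be left behind only once. Therefore
\begin{equation}\label{heavy}
\text{every parent-to-child sequence of curves meets at most $C\lambda$ chains.}
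\end{equation}

Fix an integer $w\ge1$. On each chain mark the first curve. Then repeatedly mark the next curve whose level differs by $w$ from that of the last mark. A \emph{ring} of width $w$ is the closed annulus between consecutive marks. It lies in $\Omega$ and may contain curves of other chains. Put $n=\lceil2\lambda\rceil$. A \emph{channel} of width $w$ is a union $A=A_{-n}\cup\dots\cup A_n$ of $2n+1$ consecutive rings.

A \emph{weight} is a function $h=\varphi(\psi)1_{A'}$, where $A'$ is a ring or a union of three consecutive rings. We require that $\varphi$ be supported in an interval of length $3w$, vanish at the levels of $\partial A'$, and satisfy $0\le\varphi\le2$ and $|\varphi'|\le4/w$. Then $h$ is Lipschitz, and
\[
\bv\cdot\nabla h=0,\qquad|\nabla h|\le4|\bv|/w,\qquad h\bv=\nabla^\perp H,\qquad |H|\le6w,
\]
where $H=0$ outside the outer curve of $A'$. For an arc $\beta$, a point $x\in\beta$ and a $C^1$ function $Z$, integration by parts along $\beta$ gives
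\begin{equation}\label{parts}
\Big|\int_\beta hZ\,\bv\cdot\bn-Z(x)\int_\beta h\,\bv\cdot\bn\Big|\le Cw\int_\beta|\nabla Z|.
\end{equation}
The \emph{standard weight} of a ring uses the tent function $\varphi$ of height $2$ between its two levels. Inside the inner curve, its primitive $H$ equals the inner level minus the outer level. So $h\bv$ has flux $\pm w$ through any arc crossing the ring.

\begin{lemma}\label{decomp}
Fix $w$. Almost every point lies in at most $C\lambda$ rings and at most $C\lambda^2$ channels. If $h_A$ is the standard weight of the central ring of a channel $A$, then
\[
\bv=\sum_Ah_A\bv+\nabla^\perp\rho,\qquad |\rho|\le C\lambda^2w.
\]
\end{lemma}

\begin{proof}
Let $x$ lie on no curve. A ring containing or enclosing $x$ belongs to a chain whose first curve encloses $x$. By \eqref{heavy} there are at most $C\lambda$ such chains. This proves the first claim.

Up to $O(1)$, the difference $\psi(x)-\psi(\infty)$ is the change of level along the sequence of curves enclosing $x$. On each chain that this sequence meets, the primitives of the standard weights telescope at $x$ to the change of level on that chain, with error $O(w)$. At most $2n$ rings of a chain are not central rings of channels, and omitting them costs $O(nw)$. Summing over the chains proves the second claim.
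\end{proof}

\subsection{Cooling between Warm Gates}

Let $a\ge V$. A \emph{deficit of level $a$} is a function $W=\Phi(u)$, where $\Phi\in C^{1,1}$ is convex and
\[
0\le\Phi'\le1,\qquad \Phi=0\ \text{on }(-\infty,-a],\qquad \Phi(t)\ge t-a.
\]
Then $0\le W\le Pa$ and $-LW=\Phi'(u)f+\Phi''(u)|\nabla u|^2\ge0$.

A \emph{gate} of a channel $A$ is a smooth simple arc through its interior joining its two boundary curves. A gate $\beta$ is \emph{warm} if one of the following holds:
\begin{equation}\label{warm}
\text{(i)}\ \int_\beta\big(W|\bv|+|\nabla W|\big)\le wa,\qquad\qquad
\text{(ii)}\ \sup_\beta W+\int_\beta|\nabla W|\le a.
\end{equation}
For a weight $g$ supported in $A_{-1}\cup A_0\cup A_1$ and a set $R\subset A$, define
\[
\mu(R)=\int_{R\cap\{W<a\}}g\Big(|LW|+\frac{|\nabla W|^2}a\Big),\qquad
S(R)=\frac1w\int_R|\nabla W||\bv|\,\frac a{a+W}.
\]
The factor $a/(a+W)$ discounts the very cold regions. Splitting $\{u\ge a\}$ dyadically and using \eqref{M} and Lemma~\ref{decomp}, we get
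\begin{equation}\label{sumS}
\sum_{A\text{ of width }w}S(A)\lessapprox Ma^{1/2}/w.
\end{equation}

\begin{lemma}\label{gate}
Suppose that finitely many disjoint warm gates, at least one, cut $A$ into sectors $R_i$. Then
\[
\sum_i\min\{wa,\mu(R_i)\}\le CS(A).
\]
\end{lemma}

\begin{proof}
Lift everything to the universal cover of $A$. This is a strip in which the gates form an ordered periodic sequence. Let $R$ be the open region between any two lifted gates, and compute $\mu(R)$ and $S(R)$ in the cover.

Let $Y\in C^{1,1}$ satisfy $Y(0)=0$ and $0\le Y'\le1$, and let $h$ be a weight or the constant $1$. For the regions $D\subset R$ used below, the divergence theorem gives
\begin{equation}\label{id}
\int_Dh\big(Y'(W)|LW|+Y''(W)|\nabla W|^2\big)
=-\int_DY'(W)\nabla W\cdot\nabla h-\int_{\partial D}h\big(Y(W)\bv-\nabla Y(W)\big)\cdot\bn.
\end{equation}
If $h$ is a weight, a whole warm gate contributes $O(wa)$ to the last integral. This is immediate in case (i) and follows from \eqref{parts} in case (ii). If $Y=0$ on $[0,a]$, the same bound holds for any part of a warm gate, and also for $h=1$.

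Put $b_l=2^lKa$, where $K\ge1$ is a constant chosen below. For $2\le l<n$, call $R$ \emph{$l$-crossed} if $R\cap\{W>b_l\}$ contains an arc crossing $A_l$ or $A_{-l}$ from one boundary curve to the other. Since $b_{n-1}>Pa$, no region is $(n-1)$-crossed.

\emph{Step 1.} Suppose that $R$ is not $l$-crossed, and let $h$ be a weight supported between $A_{-l}$ and $A_l$. We claim that, for every interval $I\subset(0,b_l)$,
\begin{equation}\label{step1}
\int_Rh\Big(|LW|1_{\{W<b_l\}}+\frac{|\nabla W|^2}{|I|}1_{\{W\in I\}}\Big)\le Cwa+C\frac{b_l}aS(R),
\end{equation}
with $C$ independent of $K$.

Let $D$ be the union of the components of $R\cap\{W>b_l\}$ that meet the support of $h$. They cannot cross $A_{\pm l}$, so they stay away from $\partial A$. Let $Y'$ vanish on $[0,b_l]$, rise linearly to $1$ on $[b_l,2b_l]$, and equal $1$ afterwards. Apply \eqref{id} on $D$ with weight $1$. Both $Y(W)$ and its gradient vanish on $R\cap\partial D$, so only the two end gates contribute. Hence
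\begin{equation}\label{confined}
b_l^{-1}\int_{R\cap\{b_l<W<2b_l\}}h|\nabla W|^2\le Cwa.
\end{equation}
Now apply \eqref{id} twice on $R$ with the weight $h$. Both times, $Y'$ falls linearly from $1$ to $0$ on $[b_l,2b_l]$ and then vanishes. The first time, $Y'=1$ on $[0,b_l]$. The second time, $Y'$ rises linearly from $0$ to $1$ on $I$ and is constant on the adjacent parts of $[0,b_l]$. The negative part of $Y''$ is controlled by \eqref{confined}, and the term with $\nabla h$ is at most $C(b_l/a)S(R)$. This proves \eqref{step1}. In particular,
\begin{equation}\label{uncrossed}
\mu(R)\le Cwa+CKS(R)\quad\text{if $R$ is not $2$-crossed.}
\end{equation}

\emph{Step 2.} Suppose that $R$ is $2$-crossed. Choose $l$ such that $R$ is $l$-crossed but not $(l+1)$-crossed. Let $\alpha$ be a piecewise smooth simple crossing arc, and let $h$ be the standard weight of the ring it crosses. The arc divides the lifted ring into two sides. Let $D$ be the part of $R$ on the side out of which $h\bv$ has flux $+w$ through $\alpha$.

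Let $Y'$ rise linearly from $0$ to $1$ on $[b_l/4,b_l/2]$, fall linearly to $0$ on $[b_l/2,b_l]$, and vanish elsewhere. Near $\alpha$ we have $Y(W)=3b_l/8$. Thus \eqref{id} gives
\[
\tfrac38wb_l\le\frac2{b_l}\int_{R\cap\{b_l/2<W<b_l\}}h|\nabla W|^2+Cwa+C\frac{b_l}aS(R).
\]
By \eqref{step1} with $l+1$ in place of $l$, the right side is at most $Cwa+C(b_l/a)S(R)$. Fix $K$ so large that $Cwa$ can be absorbed on the left. Then
\begin{equation}\label{crossed}
wa\le CS(R)\quad\text{if $R$ is $2$-crossed.}
\end{equation}

\emph{Step 3.} Take $j$ periods of the strip. Group consecutive sectors into blocks, closing a block as soon as it becomes $2$-crossed. In a closed block $R$, apply \eqref{uncrossed} to the union of all sectors but the last, and bound the last term by $wa$. By \eqref{crossed}, the block contributes at most $CS(R)$ to the sum. The final block, if unfinished, contributes at most $Cwa+CS(R)$. Hence
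\[
j\sum_i\min\{wa,\mu(R_i)\}\le CjS(A)+Cwa.
\]
Divide by $j$ and let $j\to\infty$.
\end{proof}

\section{Lower Bound for the Variance}\label{sec:lower}

\subsection{Estimate of the Fast Regions}

Where the flow is fast it is nearly parallel on small discs, and these discs supply many gates. Lemma~\ref{gate} then limits both the heat produced and the dissipation there.

\begin{lemma}\label{fast}
We have $M\lessapprox s_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: discs.} For $x$ with $s(x):=|\bv(x)|>s_0$, let $B(x,r(x))$ be the largest disc about $x$ on which $|\bv-\bv(x)|\le s(x)/10$. Then $P^{-4}\le r(x)\le C$. On any disc $B$ of bounded radius, comparing averages over nested discs of halving radii down to $P^{-4}$ gives the Brezis--Gallouet type inequality (cf.~\cite{BG})
\[
\operatorname{osc}_B\bv\le C\lambda^{1/2}\|\nabla\bv\|_{L^2(B)}+C.
\]
By maximality, $s(x)^2\le C\lambda\int_{B(x,r(x))}|\nabla\bv|^2$.

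Sort the points by the dyadic sizes $r\le r(x)<2r$ and $s\le s(x)<2s$. In each group take a maximal $r/10$-separated subset. The discs $B(x,r(x)/10)$ about the chosen points cover $\{|\bv|>s_0\}$. The full discs split into $O(\lambda^2)$ families, each consisting of disjoint discs with the same $r$ and $s$. A family of $N$ discs satisfies
\begin{equation}\label{count}
Nr^2\le C,\qquad Ns^2\le C\lambda P^2.
\end{equation}

\emph{Step 2: cores.} In a chosen disc $B$, use coordinates centered at $x$ with $\nabla\psi(x)=(0,s(x))$. Put
\[
Q=\{y\in B\colon|y_1|<r(x)/4,\ |\psi(y)-\psi(x)|<s(x)r(x)/4\}.
\]
This set contains $B(x,r(x)/10)$, and it is a rectangle in the coordinates $(y_1,\psi)$.

Suppose that $sr\ge1$. Starting from an integer level arc of $Q$ and moving vertically in $B$, the function $\psi$ changes monotonically by at least $1/2$ in either direction. So none of these arcs belongs to a discarded curve. A vertical section of $Q$ crosses the corresponding curves once each. After entering one curve, it must next enter a child of that curve, and the same is true in the reverse direction. The curves therefore form at most two parent-to-child sequences.

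By \eqref{heavy}, their levels split into at most $C\lambda$ runs, each consisting of consecutive curves of one chain. Call the endpoints of these runs \emph{exceptional} levels, together with the endpoints of $\psi(Q)$. Levels are monotone along a run. Thus the first mark of width $w$ occurs within $2w$ steps, and later marks occur every $w$ steps.

Let $y\in Q$, and suppose that $\psi(y)$ is at distance at least $(n+4)w$ from all exceptional levels. Then $y$ lies in the central ring of a channel $A$ of width $w$ whose marks all belong to one run. We call $Q\cap A_0$ a \emph{core} of width $w$. Its area is comparable to $rw/s$, and the vertical sections of $Q\cap A$ are gates. For $y$ in the core, let $m(y)$ be the average of $|u|+|\nabla u|/s_0$ over the gate through $y$.

For each power of two $w\ge1$, the points whose distance lies in $[(n+4)w,2(n+4)w)$ are covered by $O(\lambda^2)$ cores of width $w$. The remaining points of $Q$ are covered by $O(\lambda^2)$ sets $Q\cap\{j\le\psi\le j+1\}$, and so is all of $Q$ when $sr<1$. Call these sets \emph{trivial cores}, and put $w=1$ and $m=0$ on them.

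It follows that $\Omega\cap\{|\bv|>s_0\}$ is covered by $\lessapprox1$ sets $F\subset\Omega$ of the following kind. Each is a union of cores of one width $w$, all trivial or all nontrivial, with at most one core in each disc of one family. For any such $F$, Jensen's inequality and \eqref{grad} give
\begin{equation}\label{Fsize}
|F|\le CNrw/s,\qquad\int_Fm^2\le CV^2.
\end{equation}

\emph{Step 3: heat in the cores.} We claim that, for any such $F$ and $V\le b\le a$,
\begin{equation}\label{core}
\int_{F\cap\{m<a,\ |u|<b\}}\Big(f+\frac{|\nabla u|^2}b\Big)\lessapprox\frac{Ma^{1/2}}w.
\end{equation}
For trivial cores this follows from \eqref{levels} and $MV^{1/2}\ge1$.

Otherwise, let $\Phi$ vanish on $(-\infty,-2b]$, with $\Phi''=(4b)^{-1}1_{(-2b,2b)}$. Then $W=\Phi(u)\le2b+|u|$. On $\{|u|<b\}$ we have
\[
W<2b,\qquad |LW|\ge\tfrac14\big(f+|\nabla u|^2/b\big).
\]
Regard $W$ as a deficit of level $a'=Cna$. If $C$ is large, each vertical gate with $m<a$ satisfies \eqref{warm}(i) at that level.

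Fix a channel that carries some of the cores. Its marked levels are monotone, so there is a weight $g$ on its three central rings which equals $1$ on these cores. In each core, the abscissas with $m<a$ form an open set. Take finitely many disjoint compact intervals in these sets and subdivide them by vertical gates. All the gates are disjoint, because the discs are. If the subdivision is fine enough, each resulting thin sector has $\mu<wa'$. Lemma~\ref{gate} then bounds the total $\mu$ of the thin sectors by $CS(A)$. Exhausting the open sets and using \eqref{sumS} proves \eqref{core}.

\emph{Step 4: area of a family.} We next show that
\begin{equation}\label{area}
(Nr^2)^{3/2}sr\lessapprox MV^{1/2}.
\end{equation}
If $sr\le\lambda^4$, this follows from \eqref{count}. Otherwise each disc has a run of length at least $csr/\lambda$. It therefore contains a nontrivial core of a common width $w'\asymp sr/\lambda^3$. The union $F'$ of these cores has area comparable to $Nr^2/\lambda^3$.

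Take $a=b=CV|F'|^{-1/2}$ with $C$ large. By \eqref{levels} and \eqref{Fsize}, both $m<a$ and $|u|<b$ hold on half of $F'$. By H\"older's inequality and \eqref{hyp}, every measurable $E\subset\Omega$ satisfies $\int_Ef\ge c|E|^{5/4}$. Hence \eqref{core} gives
\[
|F'|^{5/4}\lessapprox MV^{1/2}|F'|^{-1/4}/w',
\]
which is \eqref{area}. Combining it with \eqref{count}, we obtain
\begin{equation}\label{interp}
Nrs^{3/2}=\big((Nr^2)^{3/2}sr\big)^{1/4}(Ns^2)^{5/8}\lessapprox(MV^{1/2})^{1/4}P^{5/4}.
\end{equation}

\emph{Step 5: closing the estimate.} Fix one of the covering sets $F$. For $b\le a$ in $\{2V,4V,8V,\dots\}$, put
\[
E=F\cap\{b/2\le\max(V,|u|)<b\}\cap\{a/2\le\max(V,|u|,m)<a\}.
\]
Only $O(\lambda)$ values of $a$ and $b$ occur. Indeed $|u|\le C$, and rings have distance at least $cP^{-4}$ from $\Gamma$ if the constant added to $\psi$ keeps its boundary values at distance $c$ from $\mathbb Z$, as we may arrange. The interior gradient estimate at that scale gives $m\le CP^4$.

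Let $|E|>0$ and $e=b^{-1}\int_E|\nabla u|^2$. By \eqref{levels} and \eqref{Fsize},
\[
e\le C,\qquad a\le CV|E|^{-1/2},\qquad \frac1w\le\frac{CNr}{s|E|}.
\]
Inserting the last two bounds in \eqref{core} and using \eqref{interp}, we find
\[
e\,(s^2|E|)^{5/4}\lessapprox MV^{1/2}Nrs^{3/2}\lessapprox(Ms_0)^{5/4}.
\]
Since $e\le Ce^{4/5}$, the Cauchy--Schwarz inequality gives
\[
\Big(\int_E|\nabla u||\bv|\Big)^2\le Cb\,e\,s^2|E|\lessapprox b\,Ms_0.
\]
On the slow set, \eqref{levels} gives $\int_{\{|u|<b,\ |\bv|\le s_0\}}|\nabla u||\bv|\le Cs_0b^{1/2}$. Summing over $F$, $a$ and the relevant $b$ in \eqref{M} yields $M\lessapprox s_0+(Ms_0)^{1/2}$. As $M$ is finite, $M\lessapprox s_0$.
\end{proof}

\subsection{Estimate of the Heat Transport}

All heat produced in a disc must leave through its boundary. We now bound that flux in terms of $M$.

\begin{lemma}\label{transport}
We have $1\lessapprox MV$.
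\end{lemma}

\begin{proof}
Dyadic summation of \eqref{levels} gives $\int_\Omega(V+|u|)^{1/2}|\nabla u|\le C\lambda V$. By averaging over a fixed family of concentric discs in $\Omega$, choose a disc $B_0$ whose boundary $\Sigma$ is transversal to all curves and satisfies
\begin{equation}\label{circle}
\int_\Sigma(V+|u|)^{1/2}|\nabla u|\le C\lambda V,\qquad\int_{B_0}f\ge c.
\end{equation}
We have $\int_\Sigma(u\bv-\nabla u)\cdot\bn=-\int_{B_0}f$, and the diffusive part is $O(\lambda V^{1/2})=o(1)$. Therefore
\begin{equation}\label{flux}
\Big|\int_\Sigma u\,\bv\cdot\bn\Big|\ge c.
\end{equation}

Put $a_k=2^{|k|}\lambda^2V$ for $|k|\le C\lambda$. Choose smooth nondecreasing functions $G_k$ with
\[
\sum_kG_k'=1\ \text{on the range of }u,\qquad 0\le G_k\le2a_k,\qquad |G_k''|\le C/a_k.
\]
We take $G_0'$ supported in $[-a_0,a_0]$, and $G_k'$ supported in $\operatorname{sign}(k)[a_k/4,a_k]$ for $k\ne0$. Fix $k$ and write
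\[
a=a_k,\qquad Z=G_k(u),\qquad w=\lceil(Ma/V)^{1/2}\rceil.
\]
For $k\ge0$, let $W=\Phi(u)$ be the deficit of level $8a$ in which $\Phi'$ rises linearly from $0$ to $1$ on $[-2a,-a]$ if $k=0$, and on $[a/8,a/4]$ if $k>0$. For $k<0$ simply put $W=Z$. In all cases $|\nabla Z|\le|\nabla W|$, and \eqref{circle} gives
\begin{equation}\label{error}
w\int_\Sigma|\nabla W|\lessapprox wVa^{-1/2}\le2(MV)^{1/2},\qquad \frac{Ma^{1/2}}w\le(MV)^{1/2}.
\end{equation}

Insert the decomposition of Lemma~\ref{decomp} into $\int_\Sigma Z\,\bv\cdot\bn$. After integration by parts, the term with $\rho$ is at most $C\lambda^2w\int_\Sigma|\nabla W|$.

For a channel $A$, consider the components of $\Sigma\cap\operatorname{int}A$. If a component $\beta$ is not a gate, then $\int_\beta h_A\bv\cdot\bn=0$. By \eqref{parts}, it contributes at most $Cw\int_\beta|\nabla W|$. List the gates $\beta_i$ in cyclic order around $A$, with normals chosen so that $\int_{\beta_i}h_A\bv\cdot\bn=w$. These normals point alternately into and out of $B_0$. Set
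\[
\mathcal F_i=\int_{\beta_i}h_A(Z\bv-\nabla Z)\cdot\bn,\qquad
e_i=\int_{\beta_i}|\nabla W|,\qquad
\mathcal V_A=\sum_i|\mathcal F_{i+1}-\mathcal F_i|.
\]
Pairing adjacent gates shows that together they contribute at most $\mathcal V_A+C\sum_ie_i$. By \eqref{error} and the overlap bound in Lemma~\ref{decomp},
\begin{equation}\label{reduce}
\Big|\int_\Sigma Z\,\bv\cdot\bn\Big|\le\sum_A\mathcal V_A+\lambda^p(MV)^{1/2}.
\end{equation}
Here and below $p$ is absolute. On the sector $R_i$ between $\beta_i$ and $\beta_{i+1}$, the divergence theorem gives
\begin{equation}\label{incr}
|\mathcal F_{i+1}-\mathcal F_i|\le\int_{R_i}h_A|LZ|+\frac Cw\int_{R_i}|\nabla Z||\bv|.
\end{equation}

\emph{The case $k<0$.} Testing \eqref{state} with $\min\{(T-\langle T\rangle-a/4)_+,a\}$ gives
\[
\int_{\{-a<u<-a/4\}}|\nabla u|^2\le Ca\,|\{u<-a/4\}|.
\]
Hence $\int_\Omega|LZ|\le CV^2/a^2\le C\lambda^{-4}$. Since $\sum_Ah_A\le C\lambda$, we obtain from \eqref{incr}, \eqref{M} and \eqref{error} that
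\[
\sum_A\mathcal V_A\le C\lambda^{-3}+\lambda^p(MV)^{1/2}.
\]

\emph{The case $k\ge0$.} Select the gates that satisfy \eqref{warm}(ii) at level $8a$. By \eqref{parts}, they have $|\mathcal F_i|\le Cwa$. An unselected gate either has $e_i\ge a$, or contains a point where $W>7a$ and hence $Z=\sup G_k$. In both cases \eqref{parts} gives
\[
\mathcal F_i=w\sup G_k+O(we_i).
\]
If no gate is selected, it follows that $\mathcal V_A\le Cw\sum_ie_i$.

Otherwise, let $R$ be the region between consecutive selected gates. The part of $\mathcal V_A$ belonging to $R$ is at most $Cwa+Cw\sum_{\beta_i\subset\overline R}e_i$. Also,
\[
|LZ|\le C\big(|LW|+|\nabla W|^2/a\big)1_{\{W\le3a\}}.
\]
By \eqref{incr}, the same part is therefore at most $C\mu(R)+CS(R)$, with $g=h_A$. Take the smaller bound on each $R$ and apply Lemma~\ref{gate}. This gives $\mathcal V_A\le CS(A)+Cw\sum_ie_i$. By \eqref{sumS} and \eqref{error}, $\sum_A\mathcal V_A\lessapprox(MV)^{1/2}$.

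Finally, $\sum_kG_k(u)-u$ is constant and $\int_\Sigma\bv\cdot\bn=0$. Summing \eqref{reduce} over $k$ and using \eqref{flux}, we get $c\le C\lambda^{-2}+\lambda^p(MV)^{1/2}$. This proves the lemma for large $P$.
\end{proof}

\begin{thm}\label{lower}
Let $\kappa=1$ and assume \eqref{hyp}. There are an absolute constant $p$ and a number $P_0=P_0(\Omega,f)$ such that, for $P\ge P_0$, every $\bv\in\Uad$ with $\|\nabla\bv\|_{L^2}\le P$ satisfies
\[
\|T-\langle T\rangle\|_{L^2}\ge P^{-2/3}(\log P)^{-p}.
\]
\end{thm}

\begin{proof}
Either $V>P^{-1/2}$, or Lemmas~\ref{fast} and~\ref{transport} give $1\lessapprox s_0V=V^{3/2}P$. In both cases $P^{-2/3}\lessapprox V$. For large $P$ this forces $V>P^{-5/6}$, so $V=\|u\|_{L^2}$. The smoothing changed this norm by only $O(P^{-2})$.
\end{proof}

\section{Optimal Cost and Optimal Controls}\label{sec:opt}

We now return to general $\kappa$. Recall that optimal controls exist for every $\gamma>0$ \cite[Theorem 2.4]{HHM}.

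\begin{thm}\label{main}
Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, and assume \eqref{hyp}. There are an absolute constant $p$ and a number $\eps_0=\eps_0(\Omega,f)>0$ with the following property. If $0<\eps=\gamma\kappa^4\le\eps_0$ and $\bv$ is any optimal control for $(\mathcal P)$, then each of the ratios
\[
\frac{J(\bv)}{\kappa^{-2}\eps^{2/5}},\qquad
\frac{\|T-\langle T\rangle\|_{L^2}}{\kappa^{-1}\eps^{1/5}},\qquad
\frac{\|\nabla\bv\|_{L^2}}{\kappa\,\eps^{-3/10}}
\]
lies between $|\log\eps|^{-p}$ and $|\log\eps|^{p}$. In particular, for fixed $\kappa$,
\[
\lim_{\gamma\to0}\frac{\log\min J}{\log\gamma}=\frac25.
\]
\end{thm}

\begin{proof}
By scaling, take $\kappa=1$. Theorem~\ref{upper} with $\delta=\eps^{1/5}$ gives $J(\bv)\le C\eps^{2/5}|\log\eps|^2$. This proves the three upper bounds. In particular $\|\nabla\bv\|_{L^2}\le\eps^{-3/10}|\log\eps|^2$ for small $\eps$.

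Apply Theorem~\ref{lower} with $P=\max\{P_0,\|\nabla\bv\|_{L^2}\}$. Since $\log P\le|\log\eps|$,
\[
P^{-2/3}|\log\eps|^{-p}\le\|T-\langle T\rangle\|_{L^2}\le C\eps^{1/5}|\log\eps|.
\]
The left inequality and the upper bound on $P$ give the lower bounds for the first two ratios. Comparing the two ends gives $P\ge\eps^{-3/10}|\log\eps|^{-p'}$ with an absolute $p'$. For small $\eps$ this exceeds $P_0$, so it is a lower bound for $\|\nabla\bv\|_{L^2}$.
\end{proof}

The upper bound alone has two further consequences. The first confirms, in the plane, a possibility raised in \cite[Remark 5.2]{HHM}. The second shows that the largeness condition on $\gamma$ in \cite[Corollary 3.5]{HHM} cannot be removed.

\begin{corollary}
(a) If $f\in L^\infty(\Omega)$ is nonzero and $\gamma=0$, then $(\mathcal P)$ has no optimal control.

(b) If $\Omega$ is a disc, $f=1$, and $\gamma\kappa^4>0$ is small, then no optimal control is a strict local minimizer.
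\end{corollary}

\begin{proof}
(a) The infimum is zero by Theorem~\ref{upper}. Zero variance would force $T=0$, and hence $f=0$.

(b) A rotation-invariant admissible field is azimuthal. It leaves the conductive temperature unchanged, so its cost is at least $J(0)$. By Theorem~\ref{upper} it is not optimal. The rotations of an optimal control therefore form a nonconstant continuous family of minimizers.
\end{proof}

\begin{remark}
Some hypothesis on $f$ is needed in Theorem~\ref{main}. Take $\kappa=1$ and $f=\bv_0\cdot\nabla\theta$, with $\bv_0\in\Uad$ and $\theta$ both smooth and compactly supported. For $\bv=P\bv_0$ we have $L(T-\theta/P)=\Delta\theta/P$. Hence $\|T\|_{H^1}\le C/P$, and $\min J\le C\gamma^{1/2}$.

Among the four numerical examples of \cite{HHM}, only the positive Gaussian source satisfies \eqref{hyp}. The upper bound on the cost applies to all four.
\end{remark}

\section{Conclusion}\label{sec:con}

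For planar Lipschitz domains and sources satisfying \eqref{hyp}, we have determined the exponents of the optimal cost, variance and velocity as the control weight tends to zero. The cost exponent is $2/5$, and a branching flow independent of the source attains it. The exact logarithmic factors are not determined here. Nor do we determine the exponent for general sources that change sign or vanish on an open set. Such sources may allow fast vortices that accumulate no heat, and the proof of the area estimate \eqref{area} does not apply to them.

\begin{thebibliography}{99}
\bibitem{BF} P. Bl\"oss Braga, G. Fantuzzi, Optimizing bounds for energy-constrained optimal cooling problems in two dimensions, arXiv:2608.14334.
\bibitem{BG} H. Brezis, T. Gallouet, Nonlinear Schr\"odinger evolution equations, Nonlinear Anal. 4 (1980) 677--681.
\bibitem{DT} C. R. Doering, I. Tobasco, On the optimal design of wall-to-wall heat transport, Comm. Pure Appl. Math. 72 (2019) 2385--2448.
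\bibitem{FW} M. I. Freidlin, A. D. Wentzell, Random perturbations of Hamiltonian systems, Mem. Amer. Math. Soc. 109 (1994).
\bibitem{HHM} C. He, W. Hu, L. Mu, Optimal control of convection-cooling and numerical implementation, arXiv:2009.01936.
\bibitem{IV} G. Iyer, T.-S. Van, Bounds on the heat transfer rate via passive advection, arXiv:2101.10287.
\bibitem{Ku} A. Kumar, Three dimensional branching pipe flows for optimal scalar transport between walls, arXiv:2205.03367.
\bibitem{RY} P. B. Rhines, W. R. Young, How rapidly is a passive scalar mixed within closed streamlines?, J. Fluid Mech. 133 (1983) 133--145.
\bibitem{ST} D. D. Sleator, R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983) 362--391.
\bibitem{SFT} B. Song, G. Fantuzzi, I. Tobasco, Bounds on heat transfer by incompressible flows between balanced sources and sinks, arXiv:2208.04421.
\bibitem{TDG} J.-L. Thiffeault, C. R. Doering, J. D. Gibbon, A bound on mixing efficiency for the advection-diffusion equation, J. Fluid Mech. 521 (2004) 105--114.
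\bibitem{To} I. Tobasco, Optimal cooling of an internally heated disc, arXiv:2110.13291.
\bibitem{WZ} T. Wang, Z. Zhou, A divergence-free finite element discretization of a convection-cooling optimal control problem, arXiv:2611.22616.
\end{thebibliography}

\end{document}
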